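# The sharp isoperimetric inequality for gradient fitting with Hessian $L_1$ regularization in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best constant in the inequality between the two leading terms of the denoising model of Didas, Setzer and Steidl, in the continuous setting on $\mathbb R^2$. Every function with square integrable gradient satisfies
$$\int_{\mathbb R^2}|\nabla^2u|\;\ge\;\sqrt{4\pi+3\pi^2}\;\|\nabla u\|_{L_2},$$
where $|\nabla^2u|$ is the Frobenius norm of the Hessian. No sign or symmetry condition is imposed. Up to translations, dilations, multiples and additive constants, equality holds for exactly one explicit, compactly supported function. The proof writes $u$ as a difference of two nonnegative functions whose gradients are orthogonal and whose superlevel sets have no holes. As consequences we obtain the sharp bound for the second order G-norm and the sharp shrinkage law for pure gradient fitting.

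**Short title:** Isoperimetric inequality for the Hessian

**AMS Subject Classification:** 46E35, 49Q20, 26D10, 94A08

**Key words:** bounded Hessian, gradient fitting, sharp Sobolev inequality, eikonal equation, G-norm, ground state.

## 1 Introduction

A denoising model with a one-homogeneous regularizer removes weak features and shrinks the others. The least possible shrinkage is given by the best constant in the inequality between the regularizer and the norm of the fitting term. For the Rudin–Osher–Fatemi model [17] this is the isoperimetric inequality $\int|\nabla u|\ge2\sqrt\pi\,\|u\|_{L_2}$. Its extremals, the characteristic functions of discs, are the basic examples in Meyer's analysis [15]. See [4] for such *ground states* in general.

Didas, Setzer and Steidl [9] proposed to avoid both staircasing and blurred edges by minimizing
$$F(u)=\frac12\|f-u\|_{L_2}^2+\frac\alpha2\|\nabla f-\nabla u\|_{L_2}^2+\beta\int|\nabla^2u|,\qquad\alpha,\beta>0.\tag{1}$$
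Here $|\nabla^2u|$ is the Frobenius norm of the Hessian, which makes the model rotationally invariant. They proved that the discrete solutions in 1d are splines. In 2d they gave a dual algorithm and numerical examples.

In the plane, the gradient fitting term restores the scaling of the Rudin–Osher–Fatemi model: both $\|\nabla u\|_{L_2}$ and $\int|\nabla^2u|$ are invariant under dilations. Hence these two terms govern the treatment of small details. We ask which inequality replaces the isoperimetric inequality, and which shape replaces the disc.

We prove that
$$\int_{\mathbb R^2}|\nabla^2u|\ge S\,\|\nabla u\|_{L_2},\qquad S:=\sqrt{4\pi+3\pi^2}=6.494\ldots,\tag{2}$$
whenever $\nabla u\in L_2$. Up to the obvious invariances, the only extremal is the function $U$ which vanishes outside the unit disc and is given inside by
$$U(x)=1-\cos s,\qquad |x|^2=e^{-s}(\cos s+\sin s),\qquad0\le s\le\tfrac{3\pi}4.\tag{3}$$
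Its graph is a smooth cap which meets the plane in a crease. After rotating $\nabla u$ by a right angle, (2) is also the sharp $L_1$ Sobolev inequality for divergence free vector fields in the plane.

To our knowledge, the best constant in (2) was not known. The isoperimetric inequality applied to $|\nabla u|$ gives $2\sqrt\pi=3.544\ldots$. Shafrir and Spector [18] found the best constant when $\|\nabla u\|_{L_2}$ is replaced by $\|u\|_{L_\infty}$. Ambrosio, Brena and Conti [1] studied extremality of truncated cones and the fitting of point values for the nuclear norm of the Hessian. The usual tool for first order inequalities, symmetric rearrangement, does not preserve second order Sobolev spaces, see [7].

We start from the familiar fact that the Hessian controls the total curvature of the level lines. This leads to (2) if $u\ge0$ and the superlevel sets of $u$ have no holes. Holes and sign changes, however, contribute with the wrong sign. To remove them, we let $w$ be the distance to infinity in the conformal metric $|\nabla u|\,|dx|$ and write
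$$u=X-Y,\qquad X=\tfrac12(w+u),\qquad Y=\tfrac12(w-u).$$
The functions $X$ and $Y$ are nonnegative, their gradients are orthogonal, and their superlevel sets have no holes. Moreover, $\nabla u$ has total index one in each component of almost every such set. This decomposition is the main new ingredient. We combine it with an integrated form of the classical inequality for interior parallels of Fiala [10] and Hartman [12].

Section 2 contains the proof. We fix the setting in Subsection 2.1, construct the decomposition in Subsection 2.2, prove (2) in Subsection 2.3 and determine the extremals in Subsection 2.4. Section 3 gives the consequences for the dual norm and for denoising, together with a lower bound for the buckling load of a plate. An approximation lemma is proved in the appendix.

## 2 The absolute $L_1$ norm of the Hessian in 2d

### 2.1 Continuous setting

For $u\in L_{1,\rm loc}(\mathbb R^2)$ let
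$$E(u):=\int|\nabla u|^2dx,\qquad M(u):=\int|\nabla^2u|.$$
Here $M(u)$ is the total variation of the matrix valued measure $\nabla^2u$ with respect to the Frobenius norm, and $M(u)=\infty$ if $\nabla^2u$ is not a finite measure. For its use as a regularizer see also [13, 14].

Let $\mathcal B$ be the space of functions for which $E$ and $M$ are finite. By Lemma A.1, each $u\in\mathcal B$ is continuous and tends to zero at infinity after a constant has been subtracted. We always use this representative.

**Generic functions.** We call $u\in C^\infty(\mathbb R^2)$ *generic* if it vanishes outside an open disc $D$ and all its critical points in $D$ are nondegenerate. Lemma A.1 reduces (2) to generic functions.

For such $u$ we set $g:=|\nabla u|$ and $H:=\nabla^2u$. Away from the critical points we set
$$\nu:=\nabla u/g=(\cos\theta,\sin\theta),\qquad\tau:=\nu^\perp,$$
where $\perp$ is the rotation by $+\pi/2$. The angle $\theta$ is defined only locally, but $\nabla\theta$ is well defined. Integrals which involve $\nu$ or $\tau$ are taken over $D$. We write $u_{\nu\tau}:=\nu\cdot H\tau$, and similarly $u_{\nu\nu}$ and $u_{\tau\tau}$. Then
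$$H\nu=\nabla g,\qquad H\tau=g\nabla\theta,\qquad\Delta u=u_{\nu\nu}+u_{\tau\tau}.\tag{4}$$

**The bump.** In (3) we have $d|x|^2/ds=-2e^{-s}\sin s$. Thus $|x|$ decreases from $1$ to $0$ as $s$ increases, and $\nabla U=-e^sx$. The radial and tangential eigenvalues of $\nabla^2U$ are $e^s\cot s$ and $-e^s$, so that $|\nabla^2U|=e^s/\sin s$ in the unit disc.

The area element is $2\pi e^{-s}\sin s\,ds$, and $\nabla U$ has a jump of size one on the unit circle. With $c_0:=\pi+3\pi^2/4=S^2/4$ we obtain
$$M(U)=2\pi\cdot\frac{3\pi}4+2\pi=2c_0,\qquad E(U)=2\pi\int_0^{3\pi/4}(\cos s+\sin s)\sin s\,ds=c_0.\tag{5}$$
Hence equality holds in (2) for $U$. It also holds for all functions $b\,U((x-x_0)/\varrho)$ with $b\ne0$, $\varrho>0$ and $x_0\in\mathbb R^2$. We call these functions *bumps*.

### 2.2 Distance function and orthogonal decomposition

Let $u$ be generic. We define
$$w(x):=\inf_\gamma\int_\gamma g\,ds,\qquad X:=\frac{w+u}2,\qquad Y:=\frac{w-u}2,$$
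where $\gamma$ runs through the rectifiable paths from $x$ to $\mathbb R^2\setminus D$. We call $\int_\gamma g\,ds$ the *weighted length* of $\gamma$.

**Lemma 2.1** *The functions $w,X,Y$ are nonnegative, Lipschitz continuous and zero outside $D$. They have the following properties.*

- i) *$|\nabla w|=g$ almost everywhere.*
- ii) *There is $L>0$ such that $\nabla^2w\le L\,I$ in the sense of distributions.*
- iii) *For $Z\in\{w,X,Y\}$, $x\in\mathbb R^2$ and $\varepsilon>0$, there is a path from $x$ to infinity on which $Z\le Z(x)+\varepsilon$.*
- iv) *$X$ is nondecreasing along the solutions of $\dot x=\nabla u(x)$.*

**Proof.** Both $|u(x)-u(y)|$ and $|w(x)-w(y)|$ are bounded by the weighted length of any path from $x$ to $y$. This gives $w\ge|u|$, the Lipschitz continuity and $|\nabla w|\le g$. It also gives iv), since along a gradient line the increase of $u$ equals the weighted length.

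i) Let $x\in D$ and let $r$ be small. Every admissible path meets $\partial B_r(x)$, so that
$$w(x)\ge\min_{\partial B_r(x)}w+r\inf_{B_r(x)}g.$$
Hence $|\nabla w(x)|\ge g(x)$ if $w$ is differentiable at $x$.

ii) We use a standard argument from optimal control, cf. [6]. Take an admissible path $\gamma$ from $x$. Traverse it with speed $g+\varepsilon$ and then let it rest at its endpoint, where $g=0$. Its action satisfies
$$A(\gamma):=\frac12\int_0^\infty\big(|\dot\gamma|^2+g(\gamma)^2\big)dt\le\int_\gamma(g+\varepsilon)\,ds.$$
The paths $\gamma_\pm(t):=\gamma(t)\pm(1-t)_+h$ are admissible for $x\pm h$. The action of a path is at least its weighted length. Since $g^2\in C_c^\infty$, we get
$$w(x+h)+w(x-h)\le A(\gamma_+)+A(\gamma_-)\le2A(\gamma)+L|h|^2,$$
with $L$ depending only on $u$. Let $\varepsilon\to0$ and take the infimum over $\gamma$.

iii) Take an admissible path of weighted length at most $w(x)+\varepsilon$. Let $y$ be a point on it, and let $l$ be the weighted length of the part from $x$ to $y$. Then $w(y)\le w(x)+\varepsilon-l$ and $|u(y)-u(x)|\le l$. Thus $Z(y)\le Z(x)+\varepsilon$. Finally, continue the path to infinity outside $D$, where $Z=0$. $\square$

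We set $\xi:=\nabla X/g$ and $\eta:=\nabla Y/g$. By Lemma 2.1 i), almost everywhere in $D$,
$$\xi-\eta=\nu,\qquad\xi\cdot\eta=0,\qquad|\xi|^2+|\eta|^2=1.\tag{6}$$

**Level lines of $w$.** The next lemma is the inequality for interior parallels [10, 12] in the form which we need. We give a direct proof because our metric is degenerate.

**Lemma 2.2** *If $\max w=1$, then*
$$\int(1-w)\,(\xi+\eta)\cdot H\nu\,dx\ge E(u)+\pi.$$

**Proof.** Let $\varphi=\varphi_\delta$ be a standard mollification of $w$. Then $0\le\varphi\le1$ and $\nabla^2\varphi\le LI$. Where $\nabla\varphi\ne0$ we put
$$n:=\nabla\varphi/|\nabla\varphi|,\qquad\varphi_1:=n\cdot\nabla^2\varphi\,n,\qquad\varphi_2:=n^\perp\cdot\nabla^2\varphi\,n^\perp.$$
Elsewhere we put $\varphi_1=\varphi_2=0$. Then $\varphi_1,\varphi_2\le L$, and $\Delta\varphi=\varphi_1+\varphi_2$ almost everywhere.

For a regular value $t\in(0,\max\varphi)$, the set $\{\varphi=t\}$ consists of finitely many smooth Jordan curves. We call such a curve *good* if $n$ points into its interior, and *bad* otherwise. The curves which bound the unbounded component of $\{\varphi<t\}$ are good, so there is at least one good curve. On a good curve, the curvature $-\varphi_2/|\nabla\varphi|$ has integral $2\pi$.

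Let $N_\delta$ be the union of the bad curves of all regular levels. The coarea formula and the identity $\int(1-\varphi)\Delta\varphi=\int|\nabla\varphi|^2$ give
$$\int(1-\varphi)\big(\varphi_1+1_{N_\delta}\varphi_2\big)dx\ge\int|\nabla\varphi|^2dx+2\pi\int_0^{\max\varphi}(1-t)\,dt.\tag{7}$$

We claim that
$$|\nabla\varphi|^2\le4L\,\|\varphi-w\|_\infty\quad\text{on }N_\delta.\tag{8}$$
Let $x$ lie on a bad curve $\Gamma$ of level $t$. For $0<s\le|\nabla\varphi(x)|/L$ we have
$$\varphi(x-sn(x))\le t-s|\nabla\varphi(x)|+Ls^2/2<t.$$
This segment starts into the interior of $\Gamma$ and cannot cross $\Gamma$. Its endpoint $y$ therefore lies inside $\Gamma$, and $\varphi(y)\le t-|\nabla\varphi(x)|^2/(2L)$. On the other hand, the paths from $y$ given by Lemma 2.1 iii) for $Z=w$ meet $\Gamma$. Hence $t\le\varphi(y)+2\|\varphi-w\|_\infty$, and (8) follows.

Now let $\delta\to0$. By Lemma 2.1 ii), $\nabla w$ has bounded variation. Let $\nabla_a^2w$ be the density of the absolutely continuous part of its derivative. Almost everywhere we have $\nabla\varphi\to\nabla w$ and $\nabla^2\varphi\to\nabla^2_aw$, and $\nabla_a^2w$ is the approximate differential of $\nabla w$ [2, Theorem 3.83].

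Differentiating $|\nabla w|^2=|\nabla u|^2$ yields $\nabla^2_aw\,\nabla w=H\nabla u$ almost everywhere. Therefore, almost everywhere in $D$,
$$\varphi_1\to g^{-2}\,\nabla w\cdot H\nabla u=(\xi+\eta)\cdot H\nu,$$
and $1_{N_\delta}\to0$ by (8). At each point outside $\overline D$, the integrand on the left of (7) is eventually zero.

This integrand is at most $2L$ and is supported in a fixed bounded set. The right-hand side of (7) tends to $E(u)+\pi$. Fatou's lemma completes the proof. $\square$

**Level lines of $X$ and $Y$.** Let $n_X(t)$ and $n_Y(t)$ be the numbers of connected components of $\{X>t\}$ and $\{Y>t\}$.

**Lemma 2.3** *For every continuous $\zeta\ge0$ with $\zeta(0)=0$ we have*
$$-\int\zeta(X)\,\xi^\perp\cdot H\tau\,dx=2\pi\int_0^\infty\zeta\,n_X\,dt,\qquad-\int\zeta(Y)\,\eta^\perp\cdot H\tau\,dx=2\pi\int_0^\infty\zeta\,n_Y\,dt.$$

**Proof.** Replacing $u$ by $-u$ exchanges $X$ and $Y$ and leaves $H\tau$ unchanged. So it suffices to treat $X$.

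For a critical point $z\in D$ of $u$ let $i(z):=\operatorname{sgn}\det H(z)$. We first show that
$$\sum_{z:\,X(z)>t}i(z)=n_X(t)\tag{9}$$
for each $t>0$ which is not one of the countably many values $X(z)$.

The set $K:=\{X\ge t\}$ is compact in $D$. It contains finitely many critical points, and all of them lie in $O:=\{X>t\}$. Let $\Psi_s$ be the flow of $\nabla u$. By Lemma 2.1 iv), both $K$ and $O$ are forward invariant. Every forward orbit in $K$ accumulates at a critical point and hence enters $O$. By compactness, $\Psi_T(K)\subset O$ for some $T>0$.

Let $O'$ be a component of $O$. By Lemma 2.1 iii), a Jordan curve in $O'$ cannot enclose a point with $X\le t$. Thus $O'$ is simply connected and so homeomorphic to $\mathbb R^2$. Orbits are connected, so $O'$ is forward invariant, and
$$\Psi_T(\overline{O'})\subset\overline{O'}\cap O=O'.$$

A continuous map of $\mathbb R^2$ into a compact subset has total fixed point index one, and this index is a topological invariant, see [11]. The fixed points of $\Psi_T$ are the critical points of $u$. Their indices are $\operatorname{sgn}\det(I-e^{TH(z)})=i(z)$. Hence $\sum_{z\in O'}i(z)=1$, which proves (9).

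The field $\nabla\theta$ is locally integrable in $D$, and its curl is $2\pi\sum_zi(z)\delta_z$. This means that
$$-\int(\nabla\psi)^\perp\cdot\nabla\theta\,dx=2\pi\sum_zi(z)\psi(z)$$
for Lipschitz functions $\psi$ with compact support in $D$. If $\zeta$ vanishes near $0$, we take $\psi:=\int_0^X\zeta\,dt$ and use (4) and (9). The general case follows by dominated convergence on the left and monotone convergence on the right. $\square$

### 2.3 The sharp inequality

We apply these lemmas with weights which are read off from $U$. Let
$$a:=\frac1{\sqrt2},\qquad k:=1+a=\max U.$$
For $t\in[0,1]$ set
$$\lambda(t):=1-kt,\qquad\mu(t):=\sqrt{1-\lambda(t)^2},\qquad q(t):=\mu(t)-at,\qquad Q(t):=\int_0^tq.$$
At the level $t$, the Hessian of $U/k$ is a positive multiple of $\lambda(t)\,\nu\otimes\nu-\mu(t)\,\tau\otimes\tau$.

**Lemma 2.4** *We have $q>0$ on $(0,1)$, and the following relations hold.*

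- i) *$\pi+2\pi Q(1)=c_0/k$.*
- ii) *If $x,y\in[0,1]$ and $x+y\ge1$, then $Q(x)+Q(y)\ge Q(1)$, with equality only for $\{x,y\}=\{0,1\}$.*
- iii) *For $x,y\in[0,1]$,*
$$\big(\lambda(x)-(1-a)y\big)^2+\big(\mu(x)-ay\big)^2=1-2(1-a)\,y(1-y)-2a\,y\,q(x).$$

**Proof.** The function $q$ is strictly concave and vanishes at $0$ and $1$, so it is positive in between. Below we use $a^2=k(1-a)=1/2$.

i) The substitution $\lambda=\cos s$ gives $\int_0^1\mu\,dt=(3\pi/8+1/4)/k$. Hence
$$\pi+2\pi Q(1)=\pi(1-a)+\frac{3\pi^2/4+\pi/2}k=\frac{c_0}k.$$

ii) We have $\mu(t)^2-\mu(1-t)^2=a^2(2t-1)$. Since $q>0$, we also have $\mu(t)+\mu(1-t)>a$ on $(0,1)$. Thus, for $0<t<1/2$,
$$q(t)-q(1-t)=(1-2t)\Big(a-\frac{a^2}{\mu(t)+\mu(1-t)}\Big)>0.$$
Assume that $x\ge y$, and put $s:=1-x\le\min\{y,1/2\}$. Then
$$Q(x)+Q(y)-Q(1)=\int_s^yq\,dt+\int_0^s\big(q(t)-q(1-t)\big)dt\ge0,$$
and equality forces $s=y=0$.

iii) Expand the squares and use
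$$\lambda^2+\mu^2=1,\qquad(1-a)\lambda+a\mu=1-a+aq,\qquad(1-a)^2+a^2=2(1-a).\qquad\square$$

**Theorem 2.5** *Every $u\in L_{1,\rm loc}(\mathbb R^2)$ with $\nabla u\in L_2$ satisfies*
$$\int_{\mathbb R^2}|\nabla^2u|\ge\sqrt{4\pi+3\pi^2}\;\|\nabla u\|_{L_2}.$$
*The constant is best possible.*

**Proof.** Sharpness was shown in (5). By Lemma A.1 and homogeneity, we may assume that $u$ is generic and that $\max w=1$. Then $X$ and $Y$ take values in $[0,1]$.

We add the inequality of Lemma 2.2, both identities of Lemma 2.3 with $\zeta=q$, and the identity
$$-a\int u\,(\nu\cdot H\nu+\nu^\perp\cdot H\tau)\,dx=aE(u).$$
Since $\nu=\xi-\eta$, $w=X+Y$ and $u=X-Y$, the result is
$$\int\big(V\cdot H\nu-W^\perp\cdot H\tau\big)dx\ge kE(u)+\pi+2\pi\int_0^1q\,(n_X+n_Y)\,dt,\tag{10}$$
where
$$\begin{aligned}
V&:=(1-w)(\xi+\eta)-au\nu=\big(\lambda(X)-(1-a)Y\big)\xi+\big(\lambda(Y)-(1-a)X\big)\eta,\\
W&:=q(X)\xi+q(Y)\eta+au\nu=\big(\mu(X)-aY\big)\xi+\big(\mu(Y)-aX\big)\eta.
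\end{aligned}$$

The integrand on the left of (10) is the Frobenius product $\sigma:H$ with
$$\sigma:=V\otimes\nu-W^\perp\otimes\tau,\qquad|\sigma|^2=|V|^2+|W|^2.$$
By the orthogonality (6) and Lemma 2.4 iii),
$$|\sigma|^2\le1-2(1-a)\Big(Y(1-Y)|\xi|^2+X(1-X)|\eta|^2\Big)\le1.\tag{11}$$
So the left-hand side of (10) is at most $M(u)$.

On the right-hand side, $n_X\ge1$ on $(0,\max X)$ and $n_Y\ge1$ on $(0,\max Y)$. Moreover, $\max X+\max Y\ge\max w=1$. By Lemma 2.4 ii),
$$\int_0^1q\,(n_X+n_Y)\,dt\ge Q(\max X)+Q(\max Y)\ge Q(1).\tag{12}$$
With Lemma 2.4 i) we arrive at
$$M(u)\ge kE(u)+\frac{c_0}k\ge2\sqrt{c_0E(u)}=S\,\|\nabla u\|_{L_2}.\tag{13}$$
$\square$

### 2.4 Radial character of the extremals

We will use the following case of the theorem of Brothers and Ziemer [5]. Let $v\in H^1(\mathbb R^2)$ be nonnegative with compact support, and let $v^*$ be its symmetric decreasing rearrangement. Suppose that $E(v)=E(v^*)$ and that $\nabla v^*\neq0$ almost everywhere on $\{0<v^*<\sup v\}$. Then $v$ is a translate of $v^*$.

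For $0<t<1$, let $r(t)$ be the radius of the circle $\{U/k=t\}$, and let $G(t)$ be the slope of $U/k$ on it. The flux through this circle is $\Phi(t):=2\pi r(t)G(t)$. From Subsection 2.1 we obtain
$$\Phi=\frac{2\pi}k(\lambda+\mu),\qquad r'=-\frac1G,\qquad\Phi'=2\pi\Big(\frac\lambda\mu-1\Big),\qquad\frac{G'}G=\frac{2\pi}\Phi\,\frac\lambda\mu.\tag{14}$$
By the coarea formula, $\int_0^1\Phi\,dt=E(U/k)=c_0/k^2$.

**Theorem 2.6** *A nonzero $u\in\mathcal B$ satisfies $M(u)=S\|\nabla u\|_{L_2}$ if and only if it is a bump.*

**Proof.** Bumps give equality by (5). Conversely, assume equality and normalize $E(u)=c_0/k^2$, so that $M(u)=2c_0/k$.

Let $u_j$ be the generic approximations of Lemma A.1, and let $m_j$ be the maxima of their distance functions. The first inequality in (13), applied to $u_j/m_j$, reads
$$M(u_j)\ge\frac{kE(u_j)}{m_j}+\frac{c_0m_j}k.$$
This forces $m_j\to1$. So we may divide $u_j$ by $m_j$ and assume that $m_j=1$. Then the defects in (12) and in $\int\sigma:H\le M(u_j)$ tend to zero.

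In Steps 1 and 2, the symbols $X,Y,\xi,\eta,\sigma,H,\nu,\tau$ and $u_{\nu\nu},u_{\nu\tau},u_{\tau\tau}$ refer to $u_j$. We write $g_j:=|\nabla u_j|$ and $g:=|\nabla u|$.

*Step 1: The direction of the Hessian.* By Lemma 2.4 ii), after passing to a subsequence and possibly replacing $u$ by $-u$,
$$\max X\to1,\qquad\max Y\to0,\qquad n_X\to1\ \text{ in }L_{1,\rm loc}(0,1).$$
In particular, $X\to u$ uniformly, $u\ge0$ and $\max u=1$.

Where $H\neq0$ put $e:=H/|H|$. We have $2(1-\sigma:e)=|\sigma-e|^2+1-|\sigma|^2$. Hence (11) gives
$$\int\big(|\sigma-e|^2+X(1-X)|\eta|^2\big)|H|\,dx\to0.$$

Fix a compact interval $J\subset(0,1)$ and let $\Omega_j:=\{u_j\in J\}$. Since $M(u_j)$ is bounded, the Schwarz inequality yields
$$\int_{\Omega_j}\big(|\sigma-e|+|\eta|\big)|H|\,dx\to0.\tag{15}$$
As $\xi=\nu+\eta$, we have uniformly on $\Omega_j$
$$\sigma=\lambda(u_j)\,\nu\otimes\nu-\mu(u_j)\,\tau\otimes\tau+O(|\eta|)+o(1).$$
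Since $\mu$ has a positive lower bound on $J$, it follows that
$$\int_{\Omega_j}\Big(|u_{\nu\tau}|+\big|u_{\tau\tau}+|u_{\tau\tau}|\big|+\Big|u_{\nu\nu}-\frac{\lambda(u_j)}{\mu(u_j)}|u_{\tau\tau}|\Big|\Big)dx\to0.\tag{16}$$

*Step 2: The level lines.* For regular values $t$ of $u_j$ define
$$K_j(t):=\int_{\{u_j=t\}}\frac{|u_{\tau\tau}|}{g_j}\,ds,\qquad b_j(t):=\int_{\{u_j=t\}}\frac{|u_{\nu\tau}|}{g_j}\,ds,\qquad\Phi_j(t):=\int_{\{u_j=t\}}g_j\,ds.$$
Here $K_j(t)$ is the total absolute curvature of the level set, which is at least $2\pi$ times the number of its components. By (4), $b_j(t)$ is the variation of $\log g_j$ along the level set. We claim that
$$b_j\to0,\qquad K_j\to2\pi,\qquad\Phi_j\to\Phi\qquad\text{in }L_{1,\rm loc}(0,1).\tag{17}$$

The first limit follows from (16) and the coarea formula.

For the second, let $0\le\zeta\in C_c(0,1)$. By (15) and (16), we may replace $-\zeta(X)\,\xi^\perp\cdot H\tau$ by $\zeta(u_j)|u_{\tau\tau}|$ in Lemma 2.3, with an error which tends to zero. Thus $\int\zeta K_j\,dt\to2\pi\int\zeta\,dt$. Since $K_j\ge2\pi$ almost everywhere on $(0,\max u_j)$, the second limit follows.

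For the third, note that
$$\int\zeta'\Phi_j\,dt=-\int\zeta(u_j)\Delta u_j\,dx\qquad\text{for }\zeta\in C_c^\infty(\mathbb R).$$
So the $\Phi_j$ are bounded in $BV(\mathbb R)$, and their supports are uniformly bounded. They are the densities of the images of $g_j^2dx$ under $u_j$. Hence they converge in $L_1$ to the density $\tilde\Phi$ of the image of $g^2dx$ under $u$.

By (16) and $K_j\to2\pi$, we get $\tilde\Phi'=2\pi(\lambda/\mu-1)=\Phi'$ on $(0,1)$. Both functions have integral $c_0/k^2$ over $(0,1)$. Therefore $\tilde\Phi=\Phi$, and (17) is proved.

Next we show that for $\psi\in C_c^1((0,1)\times(0,\infty))$,
$$\int\psi(u_j,g_j)\,|u_{\tau\tau}|\,dx\to\int\psi(u,g)\,\frac{2\pi g^2}{\Phi(u)}\,dx.\tag{18}$$
If $\{u_j=t\}$ is a single curve, then $\psi(t,g_j)$ oscillates on it by at most $C\min\{1,b_j(t)\}$. Consequently,
$$\Big|\int_{\{u_j=t\}}\psi(t,g_j)\Big(\frac{|u_{\tau\tau}|}{g_j}-\frac{2\pi g_j}{\Phi(t)}\Big)ds\Big|\le C\min\{1,b_j\}(K_j+\Phi_j)+C\Big|K_j-\frac{2\pi\Phi_j}\Phi\Big|.$$
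The remaining levels in the support of $\psi$ have $K_j\ge4\pi$, so their measure tends to zero. On them the left-hand side is at most $C(K_j+\Phi_j)$.

By (17), the functions $K_j+\Phi_j$ are locally uniformly integrable. Hence the integral of the left-hand side over $t$ tends to zero. Since $u_j\to u$ uniformly and $g_j\to g$ in $L_2$, we obtain (18).

*Step 3: The areas of the level sets.* Let $\psi=\psi(t,p)$ be smooth with compact support in $(0,1)\times(0,\infty)$. We pass to the limit in
$$\int\operatorname{div}\big(\psi(u_j,g_j)\nabla u_j\big)\,dx=0.$$
By (4), (16), (18) and (14), this gives
$$\int\Big(\psi_t+\frac{G'}G\,p\,\psi_p+\frac{\Phi'}\Phi\,\psi\Big)(u,g)\;g^2\,dx=0.$$
Choose $\psi(t,p)=\zeta(t)\,\chi(p/G(t))/\Phi(t)$ with $\zeta\in C_c^\infty(0,1)$ and $0\le\chi\in C_c^\infty(0,\infty)$. Then
$$\int\zeta'(u)\,\chi\Big(\frac g{G(u)}\Big)\frac{g^2}{\Phi(u)}\,dx=0.$$

Thus, on $(0,1)$, the image under $u$ of the measure $\chi(g/G(u))\,g^2\,\Phi(u)^{-1}dx$ is a constant multiple of $dt$. Let $\chi(s)$ increase to $s^{-2}$. We find that the image of $1_{\{g>0\}}dx$ on $(0,1)$ is $\varrho^2\,\Phi\,G^{-2}dt$ for some $\varrho\in(0,\infty]$. By (14),
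$$\big|\{t<u<1,\ g>0\}\big|=\varrho^2\int_t^1\frac{2\pi r}G\,dt'=\pi\varrho^2r(t)^2.$$
In particular $\varrho<\infty$, because $u$ tends to zero at infinity.

The coarea formula and the Schwarz inequality now give, for almost all $t\in(0,1)$,
$$\operatorname{Per}(\{u>t\})^2\le\Phi(t)\cdot\varrho^2\frac{\Phi(t)}{G(t)^2}=4\pi^2\varrho^2r(t)^2\le4\pi\,|\{u>t\}|.$$
By the classical isoperimetric theorem, equality holds throughout, and $\{u>t\}$ is a disc of radius $\varrho r(t)$ up to a null set. These discs are nested and have bounded radii, so $u$ has compact support.

Its rearrangement is $u^*=U(\cdot/\varrho)/k$, and $E(u^*)=c_0/k^2=E(u)$. By the theorem of Brothers and Ziemer, $u$ is a translate of $u^*$. $\square$

## 3 Gradient fitting with second order regularization

### 3.1 Dual formulation

Let $\dot H^1$ be the space of functions on $\mathbb R^2$ with gradient in $L_2$, taken modulo constants. For $f\in\dot H^1$ we set
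$$\|f\|_*:=\sup\Big\{\int\nabla f\cdot\nabla v\,dx:\ v\in\mathcal B,\ M(v)\le1\Big\}.$$
By Lemma A.1, it suffices to take $v\in C_c^\infty$. The Hahn–Banach theorem, used as in [9, Lemma A.2], then shows that
$$\|f\|_*=\min\big\{\|\,|\sigma|\,\|_{L_\infty}:\ \operatorname{div}\operatorname{div}\sigma=-\Delta f\big\},$$
where $\sigma$ runs through the symmetric matrix fields. This is the second order G-norm of $\Delta f$.

**Corollary 3.1** *Every $f\in\dot H^1$ satisfies $\|f\|_*\le S^{-1}\|\nabla f\|_{L_2}$. For $f\ne0$, equality holds if and only if $f$ is a bump.*

**Proof.** The bound follows from the Schwarz inequality and Theorem 2.5. For a bump, $v=f/M(f)$ gives equality.

The gradients of the admissible $v$ form a bounded, closed and convex subset of $L_2$, so the supremum is attained. In the case of equality, a maximizer is proportional to $f$ and is extremal in Theorem 2.5. Now apply Theorem 2.6. $\square$

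### 3.2 Shrinkage and removal of details

**Pure gradient fitting.** We first omit the data fitting term in (1), which is of lower order for small details:
$$F_0(u):=\frac\alpha2\|\nabla f-\nabla u\|_{L_2}^2+\beta M(u).$$
This functional is strictly convex, coercive and lower semicontinuous on $\dot H^1$. Hence it has a unique minimizer.

**Corollary 3.2** *Let $f\in\dot H^1$, and let $u$ minimize $F_0$. Then*
$$\|\nabla u\|_{L_2}\le\Big(\|\nabla f\|_{L_2}-\frac{S\beta}\alpha\Big)_+.\tag{19}$$
*If $f$ is a bump, then*
$$u=\Big(1-\frac{S\beta}{\alpha\|\nabla f\|_{L_2}}\Big)_+f.$$
*Conversely, if $u\ne0$ and equality holds in (19), then $f$ is a bump.*

**Proof.** Differentiating $F_0(su)$ at $s=1$ gives
$$\alpha\int\nabla f\cdot\nabla u\,dx=\alpha E(u)+\beta M(u).$$
The Schwarz inequality and Theorem 2.5 yield (19). If $u\ne0$ and equality holds, then $u$ is a bump by Theorem 2.6, and $f$ is a positive multiple of $u$.

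For every $v\in\dot H^1$ we have
$$F_0(v)\ge\frac\alpha2\big(\|\nabla f\|_{L_2}-\|\nabla v\|_{L_2}\big)^2+\beta S\|\nabla v\|_{L_2}.$$
If $f$ is a bump, equality holds for all nonnegative multiples $v$ of $f$. Minimizing the right-hand side over the number $\|\nabla v\|_{L_2}$ gives the formula for $u$. $\square$

So the bumps are the features which pure gradient fitting shrinks least. As long as they survive, they keep their shape exactly, including the crease.

**Combined data and gradient fitting.** The same constant governs the removal of small details by the full model.

**Corollary 3.3** *Let $f\in H^1(\mathbb R^2)\cap L_1(\mathbb R^2)$. The minimizer of (1) over $H^1(\mathbb R^2)$ is zero if*
$$\frac\alpha S\|\nabla f\|_{L_2}+\frac1{4\sqrt2}\|f\|_{L_1}\le\beta.$$
*This becomes false if $S$ is replaced by any larger number.*

**Proof.** By convexity and homogeneity, zero is the minimizer if and only if
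$$\int fv\,dx+\alpha\int\nabla f\cdot\nabla v\,dx\le\beta M(v)\qquad\text{for all }v\in H^1.\tag{20}$$
Under our assumption, (20) follows from Theorem 2.5 and (21) below.

For $f=U(\cdot/\varrho)$, the choice $v=f$ shows that (20) fails whenever $\beta<\alpha\|\nabla U\|_{L_2}/S$. Here $\|\nabla f\|_{L_2}$ does not depend on $\varrho$, while $\|f\|_{L_1}\to0$ as $\varrho\to0$. This proves the last assertion. $\square$

### 3.3 A quadratic cost function

Theorem 2.5 also gives information about the $L_2$ norm of the Hessian. The buckling load of a clamped plate $\Omega\subset\mathbb R^2$ is
$$\Lambda(\Omega):=\inf_{0\ne u\in H_0^2(\Omega)}\frac{\int(\Delta u)^2dx}{E(u)}.$$
Pólya and Szegő [16] conjectured that $|\Omega|\Lambda(\Omega)$ is minimal for the disc, where it equals $\pi j_{1,1}^2$. Here $j_{m,1}$ is the first positive zero of the Bessel function $J_m$. The classical lower bound is $2\pi j_{0,1}^2$, which is $0.787\ldots$ times this value, see [3]. We obtain the factor $0.914\ldots$.

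**Corollary 3.4** *Every bounded open set $\Omega\subset\mathbb R^2$ satisfies $|\Omega|\,\Lambda(\Omega)\ge4\pi+3\pi^2$.*

**Proof.** Extend $u\in H_0^2(\Omega)$ by zero. Then
$$|\Omega|\int(\Delta u)^2dx=|\Omega|\int|\nabla^2u|^2dx\ge M(u)^2\ge S^2E(u).\qquad\square$$

## A Appendix

**Lemma A.1** *Let $E(u)$ and $M(u)$ be finite. After subtraction of a constant, $u$ is continuous, tends to zero at infinity and satisfies*
$$\|u\|_{L_\infty}\le\frac{M(u)}{4\sqrt2}.\tag{21}$$
*Moreover, there are generic functions $u_j$ such that $u_j\to u$ uniformly, $\nabla u_j\to\nabla u$ in $L_2$ and $M(u_j)\to M(u)$.*

**Proof.** For $v\in C_c^\infty$, integrate $v_{xy}$ over the four quadrants with a common vertex. This gives $4\|v\|_\infty\le\int|v_{xy}|\le M(v)/\sqrt2$. By mollification, (21) holds for all compactly supported functions with bounded Hessian. In the plane, such functions are continuous [8].

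Let $\chi$ be a smooth cutoff function between the discs of radii $1$ and $2$. Let $m_R$ be the mean of $u$ on $A_R:=\{R<|x|<2R\}$, and put $v_R:=\chi(\cdot/R)(u-m_R)$. Poincaré's inequality on $A_R$ gives $\nabla v_R\to\nabla u$ in $L_2$ and
$$M(u-v_R)\le\int_{\{|x|\ge R\}}|\nabla^2u|+C\|\nabla u\|_{L_2(A_R)}\to0.$$
By (21) for the differences $v_R-v_{R'}$, the functions $v_R$ converge uniformly. Their limit differs from $u$ by a constant. This proves the first assertion.

Mollifying $v_R$ gives approximations in $C_c^\infty$ with the three required convergence properties. Here we use that $M$ is lower semicontinuous and does not increase under mollification.

Finally, let $v\in C_c^\infty(D)$ for an open disc $D$. Choose $\rho\in C^\infty(\mathbb R^2)$ which is positive in $D$ and zero outside. Set
$$v_p:=v+\rho\,(p_0+p_1x_1+p_2x_2),\qquad p\in\mathbb R^3.$$
The map $(x,p)\mapsto\nabla v_p(x)$ is a submersion on $D\times\mathbb R^3$. By the parametric form of Sard's theorem, $v_p$ is generic for almost all $p$. It remains to choose such $p$ sufficiently small. $\square$

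## References

[1] L. Ambrosio, C. Brena, and S. Conti. Functions with bounded Hessian–Schatten variation: density, variational and extremality properties. arXiv:2302.12554, 2023.

[2] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[3] M. S. Ashbaugh and R. S. Laugesen. Fundamental tones and buckling loads of clamped plates. *Annali della Scuola Normale Superiore di Pisa*, 23:383–402, 1996.

[4] M. Benning and M. Burger. Ground states and singular vectors of convex variational regularization methods. *Methods and Applications of Analysis*, 20:295–334, 2013.

[5] J. E. Brothers and W. P. Ziemer. Minimal rearrangements of Sobolev functions. *Journal für die reine und angewandte Mathematik*, 384:153–179, 1988.

[6] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, Boston, 2004.

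[7] A. Cianchi. Second-order derivatives and rearrangements. *Duke Mathematical Journal*, 105:355–385, 2000.

[8] F. Demengel. Fonctions à hessien borné. *Annales de l'Institut Fourier*, 34:155–190, 1984.

[9] S. Didas, S. Setzer, and G. Steidl. Combined $\ell_2$ data and gradient fitting in conjunction with $\ell_1$ regularization. Preprint 143, DFG-SPP 1114, 2006.

[10] F. Fiala. Le problème des isopérimètres sur les surfaces ouvertes à courbure positive. *Commentarii Mathematici Helvetici*, 13:293–346, 1941.

[11] A. Granas and J. Dugundji. *Fixed Point Theory*. Springer, New York, 2003.

[12] P. Hartman. Geodesic parallel coordinates in the large. *American Journal of Mathematics*, 86:705–727, 1964.

[13] W. Hinterberger and O. Scherzer. Variational methods on the space of functions of bounded Hessian for convexification and denoising. *Computing*, 76:109–133, 2006.

[14] M. Lysaker, A. Lundervold, and X.-C. Tai. Noise removal using fourth-order partial differential equation with applications to medical magnetic resonance images in space and time. *IEEE Transactions on Image Processing*, 12:1579–1590, 2003.

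[15] Y. Meyer. *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*. American Mathematical Society, Providence, 2001.

[16] G. Pólya and G. Szegő. *Isoperimetric Inequalities in Mathematical Physics*. Princeton University Press, 1951.

[17] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[18] I. Shafrir and D. Spector. Best constants for two families of higher order critical Sobolev embeddings. *Nonlinear Analysis*, 177:753–769, 2018.
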